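# When is maximum empirical likelihood consistent? A characterization for convex models, with application to the compound mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood estimates the proportion of malaria cases consistently under a density ratio model, but not in the compound mixture model that contains it. Such successes and failures have been established one model at a time. In this article, we give a necessary and sufficient condition for consistency in general convex models, with any number of constraints and any standard Borel sample space. We first show that the fitted weights always converge to a deterministic function, which solves an explicit dual problem. We then group together the points whose probabilities have the same ratio throughout the model. Empirical likelihood is consistent, uniformly over events, if and only if this grouping is sufficient and the Rao–Blackwellized empirical distribution asymptotically belongs to the model. In that case the two estimators are equivalent in total variation. For multi-sample models, the same condition characterizes consistency for fixed events. In the malaria problem, it follows that a density ratio assumption is necessary for empirical likelihood to work.

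**Key words:** *Consistency; Density ratio model; Empirical likelihood; Nonparametric maximum likelihood; Sufficiency.*

**AMS Subject Classifications:** *Primary* 62G05, *Secondary* 62G20, 62B05.

**Short title:** *Consistency of empirical likelihood*

## 1 Introduction

Where malaria is endemic, a feverish child who carries parasites may be ill for some other reason. The proportion $\lambda$ of true malaria cases is therefore estimated by comparing two samples of parasite levels. A dry-season sample, taken to be free of malaria, has distribution $F_X$. A wet-season sample has distribution $F_Y$. These satisfy

$$F_X=p\delta_0+(1-p)F_1,\qquad F_Y=(1-\lambda)F_X+\lambda F_2, \tag{1}$$

where $F_1$ and $F_2$ are distributions on $(0,\infty)$.

Qin and Leung (2005) fit this compound mixture by empirical likelihood, assuming a parametric form for $dF_2/dF_1$. Tian, Liang and Li (2025, Proposition 1) show that without this assumption the estimators of $\lambda$ and $F_2$ converge to wrong values. They replace the empirical likelihood by a multinomial likelihood, building on Qin et al. (2014). The failure is not caused by a lack of information, since the zeros alone give a root-$n$ consistent estimator of $\lambda$. This raises a general question: which features of a model decide whether empirical likelihood can be used?

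The literature offers two lists of examples. The method works under finitely many moment constraints (Qin and Lawless, 1994; Owen, 2001), and in biased sampling and density ratio models (Vardi, 1985; Gill, Vardi and Wellner, 1988). It fails for star-shaped distributions (Barlow et al., 1972), for increasing failure rate average (Boyles, Marshall and Proschan, 1985), and for mixtures with known proportions (Ma and Wang, 2012). Lee et al. (2016) describe a related breakdown in instrumental variable models. The general consistency theorems for convex models (Pfanzagl, 1988; van de Geer, 1993) do not separate the two lists. They require densities with respect to a fixed measure, whereas empirical likelihood compares distributions with atoms at the data. To our knowledge, no necessary and sufficient condition has been available.

In this paper, we give such a condition for convex models. Call two points equivalent if the ratio of their probabilities is the same throughout the model, and spread each observation over its class in the known proportions. We prove that *empirical likelihood is consistent only when it asymptotically does nothing more than this*. The necessity is the main contribution. It requires no description of the constraints and no formula for the maximizer. We also find the limit of the fitted weights, whether or not the estimator is consistent.

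Section 2 introduces the models and the Rao–Blackwellized empirical distribution. Section 3 states the main results, and Section 4 gives examples. Section 5 returns to model (1), and Section 6 concludes. The proofs are in the Appendices.

## 2 Empirical likelihood in convex models

### 2.1 Models and estimators

Let $X_1,\ldots,X_n$ be a random sample from a distribution $P$ on a standard Borel space $\mathcal X$, with empirical distribution $\mathbb P_n$. We write $\|\cdot\|$ for the total variation norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. The normalized log empirical likelihood of a distribution $R$ is

$$\ell_n(R)=\frac1n\sum_{i=1}^n\log\frac{R\{X_i\}}{\mathbb P_n\{X_i\}}\le 0 .$$

As in Kiefer and Wolfowitz (1956), $R$ may put mass outside the sample. Several samples are handled by including a random sample label in $X_i$.

The model $\mathcal P$ satisfies the following conditions.

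**A1.** $\mathcal P$ is a Borel set of distributions, and every mixture of members of $\mathcal P$ belongs to $\mathcal P$.

**A2.** There is a Borel map $x\mapsto R_x\in\mathcal P$ such that $\kappa(x)=R_x\{x\}>0$ and $\sup_{P\in\mathcal P}\int(\log\kappa)^2dP<\infty$.

Condition A1 holds for every weakly closed convex set. Condition A2 says that each point can receive mass, which is needed for the likelihood to be positive. Its integrability requirement is automatic if $\kappa$ is bounded away from zero.

A *maximum empirical likelihood estimator* (MELE) is a sequence $\hat P_n\in\mathcal P$ with

$$\ell_n(\hat P_n)\ge\sup_{R\in\mathcal P}\ell_n(R)-o_p(1).$$

This is the usual tolerance in consistency theorems (van der Vaart, 1998, Section 5.2). We say that empirical likelihood is *consistent at $P$* if every MELE satisfies

$$\sup_B E\,|\hat P_n(B)-P(B)|\to0, \tag{2}$$

where $B$ ranges over the Borel sets. The supremum is outside the expectation. Thus (2) holds for $\mathbb P_n$, and also for every $L^1$-consistent density estimator.

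### 2.2 The Rao–Blackwellized empirical distribution

Following Lehmann and Scheffé (1950), write $x\sim y$ if there is a constant $c\in(0,\infty)$ such that $R\{y\}=cR\{x\}$ for all $R\in\mathcal P$. The class $[x]$ consists of atoms of $R_x$, so it is countable. Put

$$K(x,\cdot)=R_x(\,\cdot\mid[x]),\qquad \beta(x)=K(x,\{x\}),\qquad PK=\int K(x,\cdot)\,P(dx).$$

On each class $[x]$, every member of $\mathcal P$ is proportional to $K(x,\cdot)$. The Rao–Blackwellized empirical distribution is $\mathbb P_nK$. It equals $\mathbb P_n$ when all classes are single points. Since $R\{x\}=\beta(x)R([x])$,

$$\ell_n(R)=\ell_n(\mathbb P_nK)-\mathrm{KL}(\mathbb P_nK,R),\qquad R\in\mathcal P. \tag{3}$$

## 3 Asymptotic properties

### 3.1 The limit of the fitted weights

Let $\mathcal E_P$ be the set of Borel functions $e>0$ such that, almost surely,

$$\sum_{x\in\{X_1,X_2,\ldots\}}e(x)R\{x\}\le1\quad\text{for all }R\in\mathcal P. \tag{4}$$

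**Theorem 1.** *Assume A1–A2. Let $P$ be any distribution, in $\mathcal P$ or not, with $\int|\log\kappa|\,dP<\infty$. Then $\int\log e\,dP$ has a $P$-a.e. unique maximizer $e_P$ in $\mathcal E_P$, and*

*(a) $\sup_{R\in\mathcal P}\ell_n(R)\to-\int\log e_P\,dP$ in probability;*

*(b) every MELE satisfies*

$$\frac1n\sum_{i=1}^n\left|e_P(X_i)\frac{\hat P_n\{X_i\}}{\mathbb P_n\{X_i\}}-1\right|\to0\quad\text{in probability.}$$

The proof is in Appendix A. If the sum in (4) were replaced by $\int e\,dR$, then $e_P$ would be the numeraire of Larsson, Ramdas and Ruf (2025), which equals one when $P\in\mathcal P$. Condition (4) is weaker, because it ignores the mass outside the sample. This is why the log likelihood ratio can be of order $n$ even when the model is correct.

### 3.2 Characterization of consistency

Consider two conditions on a distribution $P\in\mathcal P$:

**(S)** $PK=P$;

**(G)** $d_n:=\inf_{R\in\mathcal P}\|R-\mathbb P_nK\|\to0$ in probability under $P$.

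**Theorem 2.** *Assume A1–A2. The following statements are equivalent.*

*(i) Empirical likelihood is consistent at every $P\in\mathcal P$.*

*(ii) For every $P\in\mathcal P$, every MELE satisfies $\|E\hat P_n-P\|\to0$.*

*(iii) Every $P\in\mathcal P$ satisfies (S) and (G).*

*When they hold, every MELE satisfies $\|\hat P_n-\mathbb P_nK\|\to0$ in probability.*

The proof is in Appendix B. We make three comments on the conditions.

First, (S) says that the class $[X]$ is sufficient, with conditional distribution $K$. It is not automatic. For example, it fails in the model of all distributions on the line whose atomic part is symmetric.

Second, (G) is a Glivenko–Cantelli property of the constraints. If $|h|\le1$ and $\int h\,dR\le0$ for all $R\in\mathcal P$, then

$$\int h\,d(\mathbb P_nK)\le d_n, \tag{5}$$

even when $h$ is chosen after seeing the data.

Third, suppose that all classes are single points. Then the theorem says that empirical likelihood is consistent exactly when the empirical distribution itself almost satisfies the model.

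### 3.3 Multi-sample and semiparametric models

Let $\mathcal X=\mathcal Y\times\{1,\ldots,d\}$, and call $\{y\}\times\{1,\ldots,d\}$ a fibre. Let $C(y)\subset[0,\infty)^d$ be closed convex cones with a Borel graph. Let $\mathcal M$ be the set of finite measures whose vector of $d$ densities lies in $C(y)$ almost everywhere. A *multi-sample model* has the form

$$\mathcal P=\Big\{P\in\mathcal M:\ P(\mathcal X)=1,\ \int g\,dP=0\Big\},$$

where $g$ is bounded and has finitely many coordinates. Biased sampling models, identifiable mixtures with known proportions, and bounds on density ratios have this form. For these models, the uniformity in (2) makes no difference.

**Theorem 3.** *In a multi-sample model satisfying A1–A2, statements (i)–(iii) are equivalent to*

*(iv) for every $P\in\mathcal P$, every MELE and every fixed event $B$, $\hat P_n(B)\to P(B)$ in probability.*

In general, however, the uniformity is needed.

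**Proposition 1.** *There is a model satisfying A1–A2 in which (iv) holds and (iii) fails.*

The proofs are in Appendices C and D.

Many semiparametric models are unions $\bigcup_\theta\mathcal P_\theta$ of convex models. For these we use one further condition.

**A3.** For every $\theta$ and $\epsilon>0$, and all $\theta'$ close enough to $\theta$, each $R'\in\mathcal P_{\theta'}$ satisfies $(1-\epsilon)R'\le R$ for some $R\in\mathcal P_\theta$.

**Corollary 1.** *Suppose that each $\mathcal P_\theta$ satisfies A1–A2 and that A3 holds. Suppose also that, for every $\theta$ and $P\in\mathcal P_\theta$, joint MELEs $(\hat\theta_n,\hat P_n)$ exist and all satisfy $\hat\theta_n\to\theta$ in probability and (2). Then each $\mathcal P_\theta$ satisfies (iii).*

Indeed, A3 and $\hat\theta_n\to\theta$ show that the suprema of $\ell_n$ over $\mathcal P_\theta$ and over the union differ by $o_p(1)$. Every MELE in $\mathcal P_\theta$ is therefore a joint MELE, and Theorem 2 applies.

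## 4 Examples

**Symmetry.** For distributions symmetric about zero, the classes are $\{x,-x\}$ and $\mathbb P_nK\in\mathcal P$. Hence empirical likelihood is consistent.

**Conditional moments.** Let $X=(U,V)\in[0,1]\times[-1,1]$, and impose $E(V\mid U)=0$. A point $(u,v)$ can be balanced by any point $(u,v')$ of the opposite sign, so the classes are single points. If $U$ is continuous, take $h(u,v)=v\sum_i\mathrm{sign}(V_i)1\{u=U_i\}$ in (5). This gives $d_n\ge n^{-1}\sum_i|V_i|$, so consistency fails.

**Stochastic order.** Consider two stochastically ordered distributions on $\mathbb R^k$. Again the classes are single points. For $k=1$, the empirical distribution functions violate the order by $o_p(1)$. Adding that much mass at the extremes restores it, so (G) holds. For $k\ge2$, let both distributions be uniform on a segment of mutually incomparable points. The upper set generated by the first sample misses the second, so (G) fails by (5). Thus empirical likelihood is consistent throughout the model exactly when $k=1$.

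**Infinitely many moment constraints.** On the circle $\mathbb R/\mathbb Z$, impose $\int e^{2\pi ikx}dP=0$ for all $k$ in a set $\Lambda$ of positive integers. Suppose that some member of the model has an atom. No formula for the MELE is available, but the theorem still applies.

By translation invariance, A2 holds and $K(x,\cdot)$ is uniform on a coset of a finite subgroup, say of order $m$. Applying (S) to the densities $1+\cos2\pi kx$, $k\notin\Lambda$, shows that $\Lambda$ contains every nonmultiple of $m$. Under the uniform distribution, Weyl's equidistribution theorem shows that $\int\cos(2\pi kx)\,d\mathbb P_n$ has supremum one, almost surely, over any given infinite set of $k$. Hence (G) allows only finitely many multiples of $m$ in $\Lambda$. Consistency therefore forces the model to be a rotational symmetry together with finitely many constraints.

## 5 Application to the compound mixture model

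Record an observation from (1) as $(y,s)$, with $s=1$ for the dry season and $s=2$ for the wet season. Let the wet season have probability $\rho\in(0,1)$. For fixed $\lambda\in(0,1)$, put $c=\rho(1-\lambda)/(1-\rho)$. Then (1) is a multi-sample model $\mathcal P_\lambda$, with $g=1\{s=2\}-\rho$ and

$$C(0)=\{f\ge0:f_2=cf_1\},\qquad C(y)=\{f\ge0:f_2\ge cf_1\}\quad(y>0).$$

Conditions A1–A3 hold with $\theta=\lambda$.

One might hope to rescue empirical likelihood by adding information, such as moment conditions or an ordering. The next result shows what that information must contain. Its proof is in Appendix D.

**Proposition 2.** *Let $\mathcal P\subset\mathcal P_\lambda$ satisfy A1–A2, and suppose that empirical likelihood is consistent throughout $\mathcal P$. Then there are a set $G\subset(0,\infty)$ and a function $r$, depending only on $\mathcal P$, with the following property. For every member of $\mathcal P$, the set $G$ carries the nonatomic part of $F_X$, and $dF_Y=r\,dF_X$ on $G$.*

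At a parasite level $y\in G$, the posterior probability of malaria is $1-(1-\lambda)/r(y)$. The model must therefore specify this probability in advance. By Corollary 1, a semiparametric submodel must specify it up to the parameter $\theta$. In this sense, a density ratio assumption of the kind made by Qin and Leung (2005) is necessary.

The full model $\mathcal P_\lambda$ admits no such $r$. By Theorem 3, consistency fails there for a fixed event, even though $\lambda$ is known.

## 6 Conclusion

We have found the limit of the empirical likelihood weights in convex models and characterized the models in which the method is consistent. It can use restrictions of two kinds: a known conditional distribution on countable classes, and constraints that the resulting empirical distribution nearly satisfies. Any other restriction calls for a different criterion, such as the multinomial likelihood.

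Our results concern consistency throughout a model. They do not exclude consistency at particular distributions, or for a particular choice among several maximizers. They also do not cover censored data or give rates of convergence.

## Appendix A: Proof of Theorem 1

### Technical preparation

Throughout, $D$ is the set of atoms of the sampling distribution, and estimators are universally measurable. We use two facts about a Borel subset of a product space (Kechris, 1995, Theorems 18.1 and 18.10). It has a universally measurable selection. If its sections are countable, it is a countable union of graphs of Borel maps.

A *scheme for $P$* is a random element $(R,Z_1,\ldots,Z_k)$ such that $R\in\mathcal P$ and the law of $Z=(Z_1,\ldots,Z_k)$ is absolutely continuous with respect to $P^k$. We attach three quantities to it:

- its *mean* is $ER$;
- its *profile* $u$ is the density, with respect to $P$, of the measure $B\mapsto E\,R(B\cap\{Z_1,\ldots,Z_k\})$;
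- its *value* is $\int\log u\,dP$.

Let $V(P)\le0$ be the supremum of the values. A sequence of schemes is *maximizing* if its values tend to $V(P)$.

The scheme $(R_Z,Z)$ with $Z\sim P$ has profile $\kappa$, so $V(P)$ is finite. Two schemes can be mixed by choosing one at random, after padding the shorter with independent draws from $P$. The resulting profile is at least the corresponding convex combination of the profiles.

An estimator $A\in\mathcal P$ with $A\ge\epsilon\kappa\mathbb P_n$ defines a scheme $(A,X_1,\ldots,X_n)$. With $W(x)=A\{x\}/\mathbb P_n\{x\}$, we have $E\int(W/u)\,d\mathbb P_n=1$. The inequality $\log t\le t-1$ then gives

$$E\ell_n(A)\le\int\log u\,dP. \tag{A.1}$$

The next lemma turns schemes back into estimators.

**Lemma 1.** *Given a maximizing sequence with means $\bar R_j$, there are estimators $A_n\in\mathcal P$ and constants $\epsilon_n>0$ such that $A_n\ge\epsilon_n\kappa\mathbb P_n$ for every sample, $E\ell_n(A_n)\to V(P)$, and $\|EA_{n_j}-\bar R_j\|\to0$ for some $n_j\uparrow\infty$.*

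*Proof.* Fix one scheme. Let $q$ be the density of $Z$, and put $A(z)=E(R\mid Z=z)\in\mathcal P$. Let $U_n$ be the average of $q(z)A(z)$ over all $z=(X_{i_1},\ldots,X_{i_k})$ with distinct indices. Then $EU_n=ER$. By the law of large numbers for $U$-statistics, $U_n(\mathcal X)\to1$ almost surely and in $L^1$.

For almost every $x\notin D$, the same law applied conditionally on $X_1=x$ gives

$$\liminf_n nU_n\{x\}\ge\sum_{a=1}^k\int q(z)A(z)\{x\}\Big|_{z_a=x}dP^{k-1}=u(x).$$

For $x\in D$, we have $U_n\{x\}/\mathbb P_n\{x\}\to ER\{x\}/P\{x\}\ge u(x)$. Define

$$A_n=(1-\epsilon)\frac{U_n}{U_n(\mathcal X)}+\epsilon\int R_x\,d\mathbb P_n(x),$$

replacing the ratio by a fixed member of $\mathcal P$ if $U_n=0$. By symmetry and Fatou's lemma,

$$\liminf_n E\ell_n(A_n)\ge\int\log u\,dP+\log(1-\epsilon).$$

Also $\limsup_n\|EA_n-ER\|\le2\epsilon$. Now use the $j$th scheme with $\epsilon=1/(j+1)$ for $n_j\le n<n_{j+1}$, where $n_j$ increases fast enough. Together with (A.1), this proves the lemma. ∎

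### Proof of Theorem 1

We first use the argument for reverse information projections (Li, 1999; Larsson, Ramdas and Ruf, 2025). Let $u_j$ be the profiles of a maximizing sequence. Since $\int\log\{(u_j+u_l)/2\}\,dP\le V(P)$,

$$\int\log\cosh\{\tfrac12\log(u_j/u_l)\}\,dP\to0\qquad(j,l\to\infty).$$

Thus $\log u_j$ converges in $L^1(P)$. The limit, denoted by $\log w$, is the same for all maximizing sequences, and $\int\log w\,dP=V(P)$.

For any profile $u$, mixing and passing to the limit give $\int\log(1-t+tu/w)\,dP\le0$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\int(u/w)\,dP\le1. \tag{A.2}$$

We claim that $1/w\in\mathcal E_P$. Otherwise, for some $k$, there is a set of $z$ of positive $P^k$-probability on which some $R\in\mathcal P$ satisfies $\sum_{x\in\{z_1,\ldots,z_k\}}R\{x\}/w(x)>1$. Condition $Z$ on this set and select such an $R$. The resulting scheme contradicts (A.2).

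Every $e\in\mathcal E_P$ satisfies $\int eu_j\,dP\le1$, and hence $\int ew\,dP\le1$. It follows that $\int\log(ew)\,dP\le0$, with equality only if $ew=1$ almost everywhere. Therefore $e_P=1/w$.

For $R\in\mathcal P$, put $t_i=e_P(X_i)R\{X_i\}/\mathbb P_n\{X_i\}$. By (4), $n^{-1}\sum_it_i\le1$. Pinsker's inequality gives, almost surely and for all $R\in\mathcal P$,

$$\frac12\Big(\frac1n\sum_i|t_i-1|\Big)^2\le\int\log w\,d\mathbb P_n-\ell_n(R). \tag{A.3}$$

For $R=A_n$ from Lemma 1, the expectation of the right side tends to zero. This proves (a), and (b) follows from (A.3). ∎

By (A.3), any sequence of estimators with $E\ell_n\to V(P)$ is a MELE. Lemma 1 therefore shows that statement (ii) of Theorem 2 implies the following property at every $P\in\mathcal P$.

**(U)** The means of every maximizing sequence of schemes for $P$ converge to $P$ in total variation.

## Appendix B: Proof of Theorem 2

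### Technical preparation

The first lemma allows us to split the population in two and fit the halves separately.

**Lemma 2.** *Let (U) hold at $Q\in\mathcal P$. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds. Suppose that $\|\frac12(Q_++Q_-)-Q\|\le\delta$, and that $\bar R_\pm$ are the means of schemes for $Q_\pm$ with values at least $V(Q)-\delta$. Then $\|\frac12(\bar R_++\bar R_-)-Q\|\le\omega(\delta)$.*

*Proof.* Choosing between the two schemes with a fair coin gives a scheme for $\bar Q=\frac12(Q_++Q_-)$. By concavity of the logarithm, its profile $u$ satisfies $\int\log u\,d\bar Q\ge V(Q)-\delta$.

Put $Q_0=Q\wedge\bar Q$ and $\tau=1-Q_0(\mathcal X)\le\delta$. Take a $Q$-null set carrying the singular part of $\bar Q$, and replace each $Z_a$ in it by an independent draw from $Q$. This gives a scheme for $Q$ with the same mean and with profile at least $u\,dQ_0/dQ$. With probability $\tau$, use instead the scheme $(R_Z,Z)$ with $Z\sim(Q-Q_0)/\tau$. The mean changes by at most $2\tau$, and the value is at least

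$$\int\log\{(1-\tau)u\}\,dQ_0+\int\log\kappa\,d(Q-Q_0).$$

Jensen's inequality gives $\int\log u\,d(\bar Q-Q_0)\le\tau\log(1/\tau)$, and $\log\kappa$ is $Q$-integrable. The value is thus at least $V(Q)-o(1)$, uniformly as $\delta\to0$. Now apply (U). ∎

We next construct splittings that reveal which observations a fitted point depends on.

A *source* is a random distribution $T$ on $\mathcal X$, defined jointly with labels $L_1,\ldots,L_m$. The labels are independent and have a common nonatomic law $\nu$ on the disjoint union $\mathcal X\sqcup[0,1]$. Let $L=\{L_1,\ldots,L_m\}$, and let $Y$ be drawn from $T$. For Borel maps $h:\mathcal X\to[-1,1]$ and $\phi:\mathcal X\to\mathcal X$, define

$$\langle T;h,\phi\rangle=E[h(Y)1\{\phi(Y)\in L\}].$$

A function $\xi$ with $|\xi|\le1$ and $\int\xi\,d\nu=0$ defines two distributions

$$T_\pm=E\Big[T\prod_{i=1}^m\{1\pm\xi(L_i)\}\Big].$$

An estimator $A$ based on $n$ observations produces a new source $A\circ T$. We take $n$ independent copies of $(Y,L)$, apply $A$ to the $n$ points, and keep all $nm$ labels. Then $(A\circ T)_\pm$ is the mean of $A$ under sampling from $T_\pm$.

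**Lemma 3.** *There are random functions $\xi=\xi_r$ as above such that, as $r\to\infty$, the following hold for sources $T,T'$ with label law $\nu$.*

*(a) If $f$ is $(ET)^k$-integrable, then $\int f\,dT_\pm^k\to\int f\,d(ET)^k$ in probability.*

*(b) Suppose that $\|\frac12(T_++T'_-)-Q\|\le\epsilon$ with probability tending to one, for a fixed $Q$. Then, for all $h,\phi,\phi'$,*

$$|\langle T;h,\phi\rangle-\langle T';h,\phi\rangle|\le2\epsilon,$$

$$\Pr\{\phi(Y)\ne\phi'(Y),\ \phi(Y)\in L,\ \phi'(Y)\in L\}\le2\epsilon .$$

*Proof.* Identify a set of full $\nu$-measure with $[0,1]$ under Lebesgue measure, and put $\xi_r=0$ outside it. Divide $[0,1]$ into $2r$ equal intervals. Let $\xi_r=1$ on $r$ of them, chosen at random, and $\xi_r=-1$ on the others. The values of $\xi_r$ at finitely many distinct points of $[0,1]$ converge in law to independent symmetric signs.

Independent labels are almost surely distinct. By dominated convergence, the first two moments of $\int f\,dT_\pm^k$ converge to those of the constant in (a). This proves (a). In the same way,

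$$E\int h(y)\xi_r(\phi(y))\,T_\pm(dy)\to\pm\langle T;h,\phi\rangle .$$

If the integrand is instead $\xi_r(\phi)\xi_r(\phi')1\{\phi\ne\phi'\}$, the limit for either sign is the probability in (b). Both limits are zero when $T_\pm$ is replaced by $Q$. Both integrands are bounded by one, so (b) follows. ∎

### Proof of Theorem 2

Clearly (i) implies (ii).

Suppose that (iii) holds. Choose $R\in\mathcal P$ within $d_n+1/n$ of $\mathbb P_nK$, and put $r_i=R([X_i])/\mathbb P_n([X_i])$. Then $n^{-1}\sum_i|r_i-1|\to0$ in probability. For $R'=(1-\epsilon)R+\epsilon\int R_x\,d\mathbb P_n$, concavity within each class gives

$$\mathrm{KL}(\mathbb P_nK,R')\le-\frac1n\sum_i\log\{(1-\epsilon)r_i+\epsilon\kappa(X_i)\}\le-\log(1-\epsilon)+o_p(1).$$

The last step uses the integrability of $\log\kappa$. By (3) and Pinsker's inequality, every MELE satisfies $\|\hat P_n-\mathbb P_nK\|\to0$ in probability. By (S), $\mathbb P_nK(B)$ has mean $P(B)$ and variance at most $1/n$. This proves (i) and the final assertion.

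It remains to show that (U), at every member of $\mathcal P$, implies (iii). The plan is as follows. We draw a point from the fitted distribution and construct a limiting operator that traces this point back to the sample. Property (U) makes the operator idempotent. Idempotence then forces the point to be equivalent to an observation.

**Step 0: a nearby distribution.** Let Borel maps $\psi_1(x),\psi_2(x),\ldots$ enumerate the atoms of $R_x$. Whenever $\psi_i(x)\not\sim x$, select $R_x^i\in\mathcal P$ such that

$$R_x^i\{y\}R_x\{x\}\ne R_x^i\{x\}R_x\{y\}\quad\text{at }y=\psi_i(x). \tag{B.1}$$

Otherwise, and for $i=0$, put $R_x^i=R_x$. Let $H(x,\cdot)=\sum_{i\ge0}2^{-i-1}R_x^i$. Fix $P\in\mathcal P$ and $t\in(0,1)$, and define

$$Q=(1-t)\sum_{l\ge0}t^lPH^l=(1-t)P+tQH\in\mathcal P .$$

We prove (S) and (G) at $Q$. From now on, samples are drawn from $Q$, and $D$ and $w$ refer to $Q$.

Take $A_n$ from Lemma 1, and choose positive $\delta_n\to0$ with $E\ell_n(A_n)>V(Q)-\delta_n$. By (A.1) and (U), $\gamma_n=\|EA_n-Q\|\to0$. Draw a point from $A_n$. Using external randomization, change it with probability at most $\gamma_n$ so that the resulting point $Y_n$ has law exactly $Q$.

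**Step 1: the limiting operator.** Let $\mathcal F$ be the class of Borel functions $F\ge0$ on $\mathcal X^2$ such that

$$\sum_xF(y,x)\le1\ \text{ for all }y,\qquad\int F(y,x)\,Q(dy)=0\ \text{ for all }x.$$

We call $F(y,\cdot)$ a row. Rows indexed by $D$ vanish. For functions with countably supported rows, put

$$|F|_*=\int\sup_x|F(y,x)|\,Q(dy)=\sup_{h,\phi}\int h(y)F(y,\phi(y))\,Q(dy).$$

Equalities between such functions are understood in this norm. Using a fixed regular conditional distribution of the sample given $Y_n$, define

$$N_n^F(x)=\sum_{a=1}^nF(X_a,x),\qquad\Psi_nF(y,x)=E\{N_n^F(x)\mid Y_n=y\}.$$

The operator $\Psi_n$ is linear and positive, and $|\Psi_nF|_*\le n|F|_*$. For $F\in\mathcal F$, the rows $F(X_a,\cdot)$ almost surely have disjoint supports. Hence $N_n^F(x)$ has at most one nonzero term, simultaneously for all $x$.

Let $T^F$ be the source $\delta_X$, where $X\sim Q$, with a single label. Given $X$, the label equals $x$ with probability $F(X,x)$, and otherwise it is uniform on $[0,1]$. Its law is nonatomic, and $\frac12(T_+^F+T_-^F)=Q$. By (A.1), Lemma 3(a) and Lemma 2,

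$$\big\|\tfrac12\{(A_n\circ T^F)_++(A_m\circ T^F)_-\}-Q\big\|\le\omega(\delta_n\vee\delta_m) \tag{B.2}$$

with probability tending to one as $r\to\infty$. Moreover,

$$\Big|\langle A_n\circ T^F;h,\phi\rangle-\int h(y)\Psi_nF(y,\phi(y))\,dQ\Big|\le2\gamma_n .$$

Lemma 3(b) shows that $\Psi_nF$ is Cauchy. A subsequence converges uniformly in $x$ for almost every $y$, which defines the limit $\Psi F$. The second part of Lemma 3(b) gives

$$E\sum_{a\ne b}F(X_a,\phi(Y_n))\,F(X_b,\phi'(Y_n))\to0. \tag{B.3}$$

Here the sum vanishes where $\phi=\phi'$, because the supports are disjoint.

For distinct $\phi_1(y),\ldots,\phi_k(y)$, the number that belong to $L$ is at most one plus the number of pairs that belong to $L$. By (B.3), $\sum_i\Psi F(y,\phi_i(y))\le1$ almost everywhere. Also $\int\Psi_nF(y,x)\,Q(dy)=0$ for each $x$. After a null set of rows is set to zero, we conclude that $\Psi F\in\mathcal F$.

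**Step 2: fixed points.** Let $T$ be a source with $T\in\mathcal P$ almost surely, so that $T_\pm\in\mathcal P$ by A1. Suppose that, for a given $n$,

$$\int\ell_n(A_n)\,d(ET)^n>V(Q)-\delta_n,\qquad\Pr\{\|\tfrac12(T_++T_-)-Q\|\le\delta_n\}\to1\quad(r\to\infty). \tag{B.4}$$

With probability tending to one, $A_n$ gives schemes for both $T_+$ and $T_-$ with values above $V(Q)-\delta_n$. In particular, $V(T_-)>V(Q)-\delta_n$. Since (U) holds at $T_-$, there are schemes for $T_-$ with values above this bound and means arbitrarily close to $T_-$ itself. Lemma 2 gives

$$\|\tfrac12\{(A_n\circ T)_++T_-\}-Q\|\le\omega(\delta_n).$$

By Lemma 3(b),

$$|\langle A_n\circ T;h,\phi\rangle-\langle T;h,\phi\rangle|\le2\omega(\delta_n). \tag{B.5}$$

We use this bound twice.

First, take $T=A_m\circ T^F$ with $m$ large relative to $n$. The second part of (B.4) follows from (B.2), with both indices equal to $m$. For the first part, note that $ET\to Q$ in total variation, and that

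$$\log\epsilon_n+\int\log\kappa\,d\mathbb P_n\le\ell_n(A_n)\le0 .$$

By A2, $\ell_n(A_n)$ is bounded in $L^2$ uniformly over the model, so its expectation converges.

Replace the $n$ intermediate points by their modified versions with law $Q$. They change with probability at most $n\gamma_m$. Thus (B.5) gives

$$|\Psi_n\Psi_mF-\Psi_mF|_*\le2\omega(\delta_n)+2\gamma_n+2(n+1)\gamma_m .$$

Letting $m\to\infty$ and then $n\to\infty$, we obtain

$$\Psi\Psi F=\Psi F,\qquad F\in\mathcal F. \tag{B.6}$$

Second, fix $i\ge0$ and put $\theta_i=t2^{-i-1}$. Draw $T$ from the mixture representation $Q=(1-t)P+tQH$. With probability $\theta_i$ this selects $T=R_X^i$, where $X\sim Q$. In that case use $X$ as the label if $X\notin D$. In all other cases, use an independent uniform label. Then $ET=\frac12(T_++T_-)=Q$, so (B.4) holds for every $n$. The function $G_i(y,x)=\Pr(L_1=x\mid Y=y)$ belongs to $\mathcal F$, and (B.5) gives

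$$\Psi G_i=G_i. \tag{B.7}$$

**Step 3: the rows of a fixed point.** This step adapts the classical analysis of idempotent Markov kernels (Blackwell, 1942).

Put $I(y,x)=1\{y=x\notin D\}$ and $M=\Psi I$. Outside $D$, the function $\Psi_nI(y,y)$ is within $2\gamma_n$ in $L^1(Q)$ of the profile of $A_n$. Hence $M(y,y)=w(y)>0$ for almost every $y\notin D$. Keeping only the term with $X_a=y$ in $\Psi_nF$ gives

$$\Psi F(y,\cdot)\ge M(y,y)F(y,\cdot). \tag{B.8}$$

Suppose that $\Psi F=F$, and let $F^2$ denote the pointwise square. Since $N_n^{F^2}=(N_n^F)^2$, Jensen's inequality shows that $\Delta=\Psi(F^2)-F^2\ge0$. Thus $\Delta\in\mathcal F$. By (B.6), $\Psi\Delta=0$, and (B.8) gives $\Delta=0$. Expanding the square, we obtain for every $\phi'$

$$E\{N_n^F(\phi'(Y_n))-F(Y_n,\phi'(Y_n))\}^2\to0. \tag{B.9}$$

Writing $\phi,\phi'$ for their values at $Y_n$, we have

$$E\big[N_n^I(\phi)\,|F(Y_n,\phi')-F(\phi,\phi')|\big]\le E|F(Y_n,\phi')-N_n^F(\phi')|+E\sum_{a\ne b}I(X_a,\phi)F(X_b,\phi').$$

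The right side tends to zero, by (B.9) and by (B.3) applied to $(I+F)/2$. The left side converges to

$$\int M(y,\phi(y))\,|F(y,\phi'(y))-F(\phi(y),\phi'(y))|\,dQ.$$

Let $\phi$ and $\phi'$ run through countably many maps covering the supports involved. We conclude that, for almost every $y$,

$$M(y,x)>0\quad\Longrightarrow\quad F(x,\cdot)=F(y,\cdot). \tag{B.10}$$

**Step 4: the fitted mass lies on the observed classes.** For the source defining $G_i$, the law of $(L_1,Y)$ on $\mathcal X^2$ is

$$\theta_i1\{x\notin D\}\,Q(dx)R_x^i(dy). \tag{B.11}$$

Restricting it to the diagonal gives $G_i(x,x)=\theta_iR_x^i\{x\}$ for almost every $x\notin D$.

Choose a Borel set $\mathcal X_0\subset D^c$, of full $Q$-measure in $D^c$, on which these identities hold, $M(y,y)>0$, and (B.10) holds for $M$ and for every $G_i$. Define

$$\mathcal C=\{(x,y)\in\mathcal X_0^2:M(y,x)>0\}.$$

If $(x,y)\in\mathcal C$, then $M(x,y)=M(y,y)>0$. Hence $\mathcal C$ is symmetric and has countable sections in both directions. Consider the $\sigma$-finite measures

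$$\mu=\int\sum_{x:(x,y)\in\mathcal C}\delta_{(x,y)}\,Q(dy),\qquad\mu'=\int\sum_{y:(x,y)\in\mathcal C}\delta_{(x,y)}\,Q(dx).$$

Disintegrating (B.11) on $\mathcal C$ in the two directions gives $G_i(y,x)\,\mu=\theta_iR_x^i\{y\}\,\mu'$. By (B.10), $G_i(y,x)=G_i(x,x)$ on $\mathcal C$. Therefore

$$R_x^i\{x\}\,\mu=R_x^i\{y\}\,\mu'\qquad(i\ge0).$$

The case $i=0$ gives $d\mu/d\mu'=R_x\{y\}/R_x\{x\}$. Thus, for $\mu$-almost every $(x,y)$, the point $y$ is an atom of $R_x$ and the two sides of (B.1) are equal for every $i$. By the choice of the $R_x^i$, this means that $x\sim y$.

Now apply (B.9) with $F=M$ and $\phi'(y)=y$. With probability tending to one, either $Y_n\in D$, or $M(X_a,Y_n)>0$ for some $a$. In the second case $(X_a,Y_n)\in\mathcal C$, and so $X_a\sim Y_n$, almost surely. With $S_n=\bigcup_a[X_a]$, we have proved

$$EA_n(D\cup S_n)\to1. \tag{B.12}$$

**Step 5: conditions (S) and (G).** The set $D\cup S_n$ is a countable union of classes. The restriction of $A_n$ to it is therefore $K$-invariant. By (B.12), $\|(EA_n)K-EA_n\|\to0$, and hence $QK=Q$.

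Given the sample, draw $Z_a$ from $K(X_a,\cdot)$ independently. Since $QK=Q$, the $Z_a$ form a random sample from $Q$. Thus $(A_n(X_1,\ldots,X_n),Z_1,\ldots,Z_n)$ is a scheme.

Observations outside $D$ almost surely lie in distinct classes. Each $z\in S_n\setminus D$ is therefore drawn with conditional probability $\beta(z)$. By (B.12), the profile of this scheme converges in measure to $\beta$ outside $D$. On $D$ it converges to one, since each atom is drawn with probability tending to one. Mixing with the scheme of profile $\kappa$ and applying Fatou's lemma gives

$$V(Q)\ge\int_{D^c}\log\beta\,dQ .$$

The observations in $D$ make a nonpositive total contribution to $\ell_n(\mathbb P_nK)$. Hence $\ell_n(\mathbb P_nK)\le\int_{D^c}\log\beta\,d\mathbb P_n$ almost surely. Theorem 1(a) and (3) now show that $\inf_{R\in\mathcal P}\mathrm{KL}(\mathbb P_nK,R)\to0$ in probability. This gives (G) at $Q$.

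Finally, $\|PK-P\|\le2\|P-Q\|\le4t$. Samples from $P$ and $Q$ can be coupled so that each pair of observations differs with probability at most $t$. Hence $\limsup_nE_Pd_n\le2t$. Letting $t\to0$ gives (S) and (G) at $P$. ∎

## Appendix C: Proof of Theorem 3

Clearly (i) implies (iv). By Appendix B, it suffices to show that (iv) implies (U).

Take a maximizing sequence for $P$, with means $\bar R_j$ and profiles $u_j$. By Lemma 1 and (iv), $\bar R_j(B)\to P(B)$ for every $B$. Suppose that $\|\bar R_j-P\|$ stays away from zero along a subsequence. We construct a MELE with a wrong limit.

Let $\pi$ be the $y$-marginal of $P$, and let $f$ be the density vector of $P$ with respect to $\pi$. The singular parts of all the $\bar R_j$ lie over a single $\pi$-null set, so their masses tend to zero. Over the atoms of $\pi$, convergence holds in total variation by Scheffé's lemma. Let $\mathcal Y_0$ be the rest of $\mathcal Y$.

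Almost surely, no fibre over $\mathcal Y_0$ contains two of the points $Z_a$. Write the density vector of $\bar R_j$ on $\mathcal Y_0$ as $\sum_{s=0}^dv_j^s$. For $s\ge1$, the term $v_j^s$ comes from the restriction of $R$ to the fibres containing a point $Z_a$ with sample label $s$. The term $v_j^0$ comes from the remaining fibres. Each $v_j^s(y)$ lies in $C(y)$, because conditional expectations preserve closed convex sets.

For $s\ge1$, the vector $v_j^s$ vanishes where $f_s=0$. Its $s$th coordinate is $u_j(y,s)f_s(y)$, which converges in measure to $w(y,s)f_s(y)$. By the Vitali–Hahn–Saks theorem, all these densities are uniformly integrable. We may therefore assume that $v_j^s\to v^s$ weakly in $L^1(\pi)$, where $\sum_sv^s=f$.

Along a further subsequence, there are sets $B_j$ such that one fixed coordinate of $\int_{B_j}(\sum_sv_j^s-f)\,d\pi$ stays above a positive constant. We may also assume that $1_{B_j}(v_j^s-v^s)$ has a weak limit $\Delta^s$. Then $\Delta=\sum_s\Delta^s\ne0$, while the $s$th coordinate of $\Delta^s$ is zero for $s\ge1$. The functions $v^s+\Delta^s$ and $v^s-\Delta^s$ are the weak limits of

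$$1_{B_j}v_j^s+1_{B_j^c}v^s\qquad\text{and}\qquad1_{B_j^c}v_j^s+1_{B_j}v^s .$$

Hence both take values in $C(y)$.

Since $\pi$ is nonatomic on $\mathcal Y_0$, there is a function $\psi(y)$, with $|\psi|\le1$, such that the signed measure $\psi\Delta\,d\pi$ is nonzero but gives integral zero to $1$ and to $g$. Put

$$\tilde v^s=v^s+\psi\Delta^s\in C(y),\qquad\tilde P=P+\psi\Delta\,d\pi\in\mathcal P .$$

For $X_i=(y,s)$, define $\Xi_i\in\mathcal M$ as the sum of three measures: the atomic part of $P$, the measure $\tilde v^0d\pi$, and, if $y\in\mathcal Y_0$, the masses $\tilde v^s(y)/f_s(y)$ on the fibre of $y$. Then $E\Xi_i=\tilde P$, so the vectors $b_i=\int g\,d\Xi_i$ have mean zero.

The matrix $n^{-1}\sum_ib_ib_i^{\mathsf T}/(1+|b_i|)$ converges to a matrix that is positive definite on the span of the support of $b_1$. With probability tending to one, there is therefore a vector $\alpha_n=o_p(1)$ such that the weights $q_i=1+\alpha_n^{\mathsf T}b_i/(1+|b_i|)$ satisfy $\sum_iq_ib_i=0$.

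After normalization, $\sum_iq_i\Xi_i$ belongs to $\mathcal P$ and converges to $\tilde P$ on each event. The ratio of its mass at $X_1$ to $\mathbb P_n\{X_1\}$ tends to $w(X_1)$ outside $D$, and to one on $D$. On $D$ we have $w\le1$, because $u_j(x)P\{x\}\le\bar R_j\{x\}\to P\{x\}$.

As in Lemma 1, mix this estimator with a slowly vanishing multiple of $\int R_x\,d\mathbb P_n$. The result satisfies $E\ell_n\to V(P)$. It is a MELE with limit $\tilde P\ne P$, contrary to (iv). ∎

## Appendix D: Proofs of Propositions 1 and 2

### Proof of Proposition 1

Let $\mathcal X$ be the disjoint union of $\mathcal X_1=[0,1]\times\{1,2,3\}$ and $\{1,2,\ldots\}\times\{+,-\}$. Let $B_1,B_2,\ldots$ be an algebra generating the Borel sets of $\mathcal X_1$. Define $\mathcal P$ by two requirements. On $\mathcal X_1$, each value of the second coordinate has conditional probability at most $1/2$ given the first. In addition,

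$$P\{(j,+)\}-P\{(j,-)\}=2^{-j}P(B_j)\quad\text{for all }j. \tag{D.1}$$

If $U$ is uniform on two points of a fibre, then $U^*=U+\sum_j2^{-j}U(B_j)\delta_{(j,+)}$ satisfies both requirements. So does $\delta_{(j,+)}+\delta_{(j,-)}$. It follows that A1–A2 hold, with $\kappa\ge1/4$, and that the classes in $\mathcal X_1$ are single points. Condition (G) fails whenever $a=P(D^c)>0$, since $\mathbb P_n$ puts all the mass of each occupied $P$-null fibre at one point.

To verify (iv), write the nonatomic part of $P$ as $aEU$, with $U$ uniform on a random pair. This is possible because uniform distributions on pairs are the extreme points of the allowed conditional distributions. The random measure $\Xi=P+a(U^*-EU^*)$ is nonnegative, has mean $P$, and satisfies both requirements.

Draw $Z$ from $U$, reweight the joint law by $\Xi(\mathcal X)$, and normalize $\Xi$. (If $a=0$, take $\Xi=P$ and $Z\sim P$.) This scheme has profile $1/2$ outside $D$. Appending finitely many atoms to $Z$ gives profile one at those atoms. Mixing with the scheme of profile $\kappa$ and passing to the limit gives $V(P)\ge-a\log2$.

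Let $\sigma$ collapse each $P$-null fibre to a point. Almost surely, for all $R\in\mathcal P$,

$$\ell_n(R)\le-\mathbb P_n(D^c)\log2-\mathrm{KL}(\mathbb P_n\sigma^{-1},R\sigma^{-1}).$$

Every MELE thus satisfies $\|(\hat P_n-\mathbb P_n)\sigma^{-1}\|\to0$ in probability. It is therefore consistent for unions of fibres and for events outside $\mathcal X_1$. By (D.1), it is consistent for each $B_j$.

For any Borel $B\subset\mathcal X_1$, we can choose $j$ so that the fibres meeting $B\triangle B_j$ have arbitrarily small total probability. Hence the MELE is consistent for $B$. ∎

### Proof of Proposition 2

Let $G=\{y>0:(y,1)\sim(y,2)\}$, where the relation is that of the submodel $\mathcal P$. Each $K(x,\cdot)$ has masses in the ratio $\beta(y,2)/\beta(y,1)$ on the fibre over $y\in G$. By (S), every member of $\mathcal P$ satisfies $dF_Y=r\,dF_X$ on $G$, with

$$r(y)=\frac{(1-\rho)\beta(y,2)}{\rho\,\beta(y,1)} .$$

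Let $B=\{(y,1)\notin D:y\notin G\}$, and consider an observation $(y,1)\in B$. Since classes are countable, $\mathbb P_nK$ almost surely gives mass $\beta(y,1)/n$ to $(y,1)$ and none to $(y,2)$. Every $R\in\mathcal P$ satisfies $R\{(y,2)\}\ge cR\{(y,1)\}$. Hence

$$d_n\ge\min(1,c)\int_B\beta\,d\mathbb P_n .$$

Condition (G) and $\beta>0$ give $P(B)=0$. ∎
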